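# The Exact Trade-off Between Adversarial Observability and Performance in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest estimation error that the operator of a linear system can force on an adversary within a budget on expected quadratic cost. The plant has a Gaussian initial state and no process noise. The adversary estimates the state at one prescribed time from sensors with white noise. We optimize over all state-feedback controllers, including nonlinear, dynamic, and randomized ones.

For a plant of order $n$, the attainable error covariances are described exactly by $n$ deterministic trajectories, and each supporting line of the trade-off curve is given by a finite-dimensional convex program. When the initial state is estimated from the whole output record, this program is a semidefinite program. In that case, if the budget is binding, an optimal controller splits the initial state at random among $n+1$ linear-quadratic regulators. As the sensor noise $\sigma$ vanishes, the optimal total error in the initial state either has an explicit positive limit or has order $\sigma^{1/r}$, where $r\ge1$ is determined by the plant's zeros. Below an explicit budget, every deterministic linear controller yields only $O(\sigma^2)$.

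## I. Introduction

A system that moves in view of someone else's sensors gives away information about its state. Its operator usually cannot encrypt or corrupt those measurements. It can only move differently, and it pays for this in performance. The basic question is how much estimation error a given loss of performance can buy.

One line of work designs feedback gains that make chosen states unobservable [2], [3], while moving target defense switches unpredictably among controllers [4]. The privacy literature studies added noise [5]–[8], or designs the released signal together with the controller [9]. There, the designer can typically alter the data that reach the observer.

The closest work is that of Fotiadis and Topcu [1], who optimize the observability Gramian of an adversary's sensors under a hard bound on linear-quadratic cost. They minimize the Gramian's trace by a semidefinite program (SDP). For the trace of its inverse, which is the metric tied to estimation error, they obtain bounds and a method that converges to a stationary point. Their analysis concerns static gains. It leaves open what the true limit is, which controller reaches it, and how much a static gain loses.

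We answer these questions for the plant, cost, and white-noise sensor model of [1]. Our metric is the adversary's minimum mean-square error, which is defined for every controller and reduces to a regularized inverse Gramian for a static gain. For any single target time and any observation horizon, we characterize the attainable error covariances (Theorem 1). We then reduce the design to a finite-dimensional convex program and a scalar search (Theorem 4).

For reconstruction of the initial state from the whole output record, we obtain three further results.

- If the budget is binding, a randomly initialized bank of linear-quadratic regulators is optimal among all controllers (Theorem 2).
- The zeros of the plant determine the optimal error against accurate sensors. For positive budgets below the price of exact unobservability, all deterministic linear controllers lose a factor of order at least $1/\sigma$ (Theorem 3).
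- One SDP gives the global optimum for each price of performance (Theorem 5).

Several ingredients are known. Gaussian signals are least favorable for mean-square estimation under second-moment constraints [10], [11]. For a scalar target, our reduction parallels the hardest one-dimensional subproblems of [12]. The Gaussian principle alone leaves an optimization over covariance operators on an infinite horizon, and our contribution is to solve that problem. The role of zeros in high-gain Riccati limits is familiar from cheap control [13]. Our SDP uses the standard inversion of a Riccati variable [14], which [1] also applies to the Gramian.

*Notation:* We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the corresponding norm on $L^2[0,\infty)$. For symmetric matrices, $\succeq$ is the semidefinite order and $\underline\lambda$ is the least eigenvalue. The Kronecker product is $\otimes$, and $\operatorname{vec}$ stacks columns. We write $f=\Theta(g)$ if $f/g$ eventually lies between two positive constants.

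## II. Problem Formulation

The plant is
$$\dot x=Ax+Bu,\qquad x(0)=x_0\sim\mathcal N(0,V),\tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $V\succ0$.

### A. Operator and Adversary Models

Up to a horizon $H\in(0,\infty]$, the adversary records
$$dz=Cx\,dt+\sigma\,d\eta,\qquad 0\le t<H,\tag{2}$$
where $\sigma>0$ and $\eta$ is a standard Brownian motion.

**Assumption 1.** The pair $(A,B)$ is controllable, and $B$ has full column rank.

**Assumption 2.** A controller is a measurable rule $u(t)=\pi(t,x_0,\theta)$, where $\theta$ is a private random element and $x_0,\theta,\eta$ are independent. The adversary knows the model, the rule $\pi$, and the law of $\theta$, but observes only $z$.

**Remark 1.** Since (1) has no process noise, every well-posed state-feedback law has this form. This includes nonlinear laws, laws with memory, injected noise, and random switching among gains. As in [1], the operator does not use the adversary's noisy record.

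### B. Operator's Control Design Problem

For $Q,R\succ0$, performance is measured by
$$J_s(\pi)=\mathbb E\int_0^\infty(x^\top Qx+u^\top Ru)\,dt,$$
and we consider controllers of finite cost. For $\mu\ge0$, let $P_\mu\succ0$ solve
$$A^\top P_\mu+P_\mu A+Q+\mu C^\top C-P_\mu BR^{-1}B^\top P_\mu=0,$$
and put $K_\mu=-R^{-1}B^\top P_\mu$. The nominal regulator is $(P^\star,K^\star)=(P_0,K_0)$. Define
$$F=A+BK^\star,\quad G=BR^{-1/2},\quad v=R^{1/2}(u-K^\star x),\quad \Delta_\mu=P_\mu-P^\star .$$
Then $\dot x=Fx+Gv$, and $F$ is Hurwitz. By completion of squares, the cost of a trajectory is $x_0^\top P^\star x_0+\|v\|^2$. The performance loss is therefore
$$\ell(\pi):=J_s(\pi)-\operatorname{tr}(P^\star V)=\mathbb E\|v\|^2 .$$
The same identity gives
$$b^\top\Delta_\mu b=\min\{\|v\|^2+\mu\|Cx\|^2:\ x(0)=b\},\tag{3}$$
with unique minimizer $u=K_\mu x$.

The adversary estimates $x(T)$ for a given finite $T\ge0$. Its best estimate is $\hat x=\mathbb E[x(T)\mid z]$, with error covariance
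$$\Sigma(\pi)=\mathbb E\big[(x(T)-\hat x)(x(T)-\hat x)^\top\big].$$
Fix a nonzero weight $\Lambda\succeq0$ and a budget $\lambda\ge0$.

**Problem 1.** Maximize $\operatorname{tr}(\Lambda\Sigma(\pi))$ over all controllers with $\ell(\pi)\le\lambda$.

The cases $H=T$, $H<T$, and $H>T$ correspond to filtering, prediction, and smoothing. We single out the case that underlies the observability Gramian.

**Problem 2.** Solve Problem 1 for $T=0$ and $H=\infty$.

In both problems, $J(\lambda)$ denotes the optimal value.

**Remark 2.** In Problem 2, a stabilizing static gain with observability Gramian $W$ gives $\Sigma=(V^{-1}+\sigma^{-2}W)^{-1}$. Hence
$$\operatorname{tr}(V^{-1}\Sigma)=\sigma^2\operatorname{tr}\big((W+\sigma^2V^{-1})^{-1}V^{-1}\big).$$
Up to sign and scale, this is the inverse-Gramian metric of [1], regularized here by the prior. We enlarge the class of controllers, and do not claim to solve the problem restricted to static gains.

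## III. Exact Observability and Performance Trade-offs

This section reduces Problem 1 to a deterministic problem. We then identify an optimal controller for Problem 2 and study its behavior as $\sigma\to0$.

### A. The Attainable Error Covariances

A *template* with $k$ columns is a pair of deterministic functions $X(t)\in\mathbb R^{n\times k}$ and $U(t)\in\mathbb R^{m\times k}$ such that
$$\dot X=FX+GU,\qquad U\in L^2,\qquad X(0)X(0)^\top\preceq V .$$
The last condition is equivalent to $X(0)^\top V^{-1}X(0)\preceq I$. A template is *feasible* if $\|U\|^2\le\lambda$. Define
$$W_X=\int_0^HX^\top C^\top CX\,dt,\qquad N_X=I+\sigma^{-2}W_X,\qquad \Sigma_X=X(T)N_X^{-1}X(T)^\top .$$

The *split controller* of a template draws $\theta\sim\mathcal N(0,I_k)$ once and applies
$$v(t)=U(t)\varphi,\qquad \varphi=X(0)^\top V^{-1}x_0+\big(I-X(0)^\top V^{-1}X(0)\big)^{1/2}\theta .\tag{4}$$

We first bound what any controller can achieve against linear estimators. For a matrix function $L\in L^2[0,H)$, the estimator $\int_0^HL\,dz$ has error second moment
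$$\mathcal E(L,\pi)=\mathbb E[\xi_L\xi_L^\top]+\sigma^2\int_0^HLL^\top dt,\qquad \xi_L=x(T)-\int_0^HLCx\,dt .$$
Its trace is a continuous, strongly convex quadratic function of $L$. Let $L_\pi$ be the minimizer.

**Lemma 1.** If $\ell(\pi)\le\lambda$, there is a feasible template with $n$ columns such that $\mathcal E(L_\pi,\pi)\preceq\Sigma_X$.

*Proof.* Write $L=L_\pi$, $\xi=\xi_L$, and $\mathcal E=\mathcal E(L,\pi)$. The optimality condition for $L$ is
$$\sigma^2L(t)^\top=C\,\mathbb E[x(t)\xi^\top]\quad\text{for almost every }t<H.\tag{5}$$
Substituting $x(T)=\xi+\int_0^H LCx\,dt$ and using (5) gives $\mathbb E[x(T)\xi^\top]=\mathcal E$.

Choose a mean-square orthonormal basis of the span of the entries of $\xi$. Thus $\xi=\Gamma\psi$, where $\Gamma$ is deterministic, $\mathbb E[\psi\psi^\top]=I_k$, and $k\le n$. Set
$$X(t)=\mathbb E[x(t)\psi^\top],\qquad U(t)=\mathbb E[v(t)\psi^\top].$$
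By linearity, $\dot X=FX+GU$. Bessel's inequality gives $X(0)X(0)^\top\preceq V$ and $\|U\|^2\le\mathbb E\|v\|^2$. This is therefore a feasible template.

The identity $\mathbb E[x(T)\xi^\top]=\mathcal E$ now reads $\mathcal E=X(T)\Gamma^\top$. Equation (5) reads $\sigma^2L^\top=CX\Gamma^\top$, so the definition of $\mathcal E$ also gives $\mathcal E=\Gamma N_X\Gamma^\top$. Consequently,
$$\begin{aligned}\mathcal E&=X(T)\Gamma^\top+\Gamma X(T)^\top-\Gamma N_X\Gamma^\top\\&=\Sigma_X-(\Gamma-X(T)N_X^{-1})N_X(\Gamma-X(T)N_X^{-1})^\top\preceq\Sigma_X .\end{aligned}$$
Appending $n-k$ zero columns changes neither feasibility nor $\Sigma_X$. ∎

**Lemma 2.** Every sequence $(X^j,U^j)$ of feasible $n$-column templates has a subsequence and a feasible limit template $(X,U)$ such that $U^j\to U$ weakly, $X^j(t)\to X(t)$ for every $t$, and $\lim_jW_{X^j}\succeq W_X$.

*Proof.* The sequences $X^j(0)$, $U^j$, and $W_{X^j}$ are bounded. Choose a subsequence along which the first and third converge and the second converges weakly. Since $F$ is Hurwitz, variation of constants shows that $X^j\to X$ pointwise and weakly in $L^2$. Weak lower semicontinuity of the norm gives $\|U\|^2\le\lambda$, and $q^\top W_Xq\le\lim_j q^\top W_{X^j}q$ for every $q$. ∎

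**Theorem 1.** In Problem 1, the following hold for every $\lambda\ge0$.

1. For every controller with $\ell(\pi)\le\lambda$, some feasible $n$-column template satisfies $\Sigma(\pi)\preceq\Sigma_X$.
2. The split controller of any template satisfies $\ell(\pi)=\|U\|^2$ and $\Sigma(\pi)\succeq\Sigma_X$.
3. The value $J(\lambda)$ is the maximum of $\operatorname{tr}(\Lambda\Sigma_X)$ over feasible $n$-column templates, and a split controller attains it. The function $J$ is nondecreasing and concave.

*Proof.* The conditional mean minimizes the error second moment in the semidefinite order. Thus $\Sigma(\pi)\preceq\mathcal E(L_\pi,\pi)$, and item 1 follows from Lemma 1.

For item 2, equation (4) gives $\varphi\sim\mathcal N(0,I)$ and $\mathbb E[x_0\varphi^\top]=X(0)$. Hence $\ell(\pi)=\|U\|^2$, and $a=x_0-X(0)\varphi$ is independent of $\varphi$. The state is
$$x(t)=e^{Ft}a+X(t)\varphi .\tag{6}$$
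Revealing $a$ to the adversary can only decrease its error covariance. Given $a$, it observes $CX\varphi\,dt+\sigma\,d\eta$, so the posterior covariance of $\varphi$ is $N_X^{-1}$. That of $x(T)$ is then $\Sigma_X$.

For item 3, the values agree by items 1 and 2. Lemma 2, applied to a maximizing sequence, gives attainment. Monotonicity is immediate. To prove concavity, choose between two controllers by a private coin toss. The loss is the corresponding average of their losses. The error covariance is at least the average of their error covariances, because revealing the coin can only help the adversary. ∎

Items 1 and 2 compare entire covariance matrices. Split controllers therefore suffice for every metric that increases with $\Sigma$.

### B. Structure of an Optimal Controller

We call a budget $\lambda>0$ *binding* if $J(\lambda')>J(\lambda)$ for some $\lambda'>\lambda$.

**Theorem 2.** Suppose the budget in Problem 2 is binding. There are vectors $b_1,\dots,b_n$ with $\sum_ib_ib_i^\top\preceq V$, and weights $\mu_1,\dots,\mu_n\ge0$, for which the controller
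$$u=K^\star x+\sum_{i=1}^n(K_{\mu_i}-K^\star)\zeta_i,\qquad \dot\zeta_i=(A+BK_{\mu_i})\zeta_i,\qquad \zeta_i(0)=\varphi_ib_i\tag{7}$$
is optimal. Here $\varphi$ is given by (4) with $X(0)=[b_1\ \cdots\ b_n]$.

*Proof.* Let $(X,U)$ be an optimal template, and let $\gamma$ be a supergradient of $J$ at $\lambda$. Since the budget is binding, $\gamma>0$. Every template $(X',U')$ satisfies
$$\operatorname{tr}(\Lambda\Sigma_{X'})\le J(\|U'\|^2)\le\operatorname{tr}(\Lambda\Sigma_X)+\gamma(\|U'\|^2-\|U\|^2).$$
Thus, with $X'(0)=X(0)$ fixed, $U$ maximizes $\operatorname{tr}(\Lambda\Sigma_{X'})-\gamma\|U'\|^2$ over all $U'\in L^2$.

Differentiating shows that $U$ is a stationary point of
$$U'\mapsto\|U'\|^2+\operatorname{tr}(\Xi W_{X'}),\qquad \Xi=\frac{N_X^{-1}X(0)^\top\Lambda X(0)N_X^{-1}}{\gamma\sigma^2}\succeq0 .$$
This function is convex, so $U$ minimizes it.

Multiplying a template on the right by an orthogonal matrix preserves feasibility and $\Sigma_X$, and conjugates $\Xi$. We may therefore assume $\Xi=\operatorname{diag}(\mu_1,\dots,\mu_n)$. The minimization then separates into $n$ copies of (3). Hence the $i$th column of $X$ is $e^{(A+BK_{\mu_i})t}b_i$, and (4) becomes (7). ∎

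The controller writes $x_0$ as a sum of independent Gaussian parts $a,\varphi_1b_1,\dots,\varphi_nb_n$. It steers $a$ with the nominal regulator. Each other part is steered by a regulator with its own penalty on the adversary's output. After the initial random draw, the closed loop is time invariant and exponentially stable.

### C. Limits Against Accurate Sensors

Let $\mathcal V$ be the subspace of initial states $b$ from which some $v\in L^2$ gives $Cx\equiv0$. The least such $\|v\|^2$ is a quadratic form on $\mathcal V$. Let $d_1\le\dots\le d_\nu$ be its eigenvalues relative to $b^\top V^{-1}b$, where $\nu=\dim\mathcal V$. If $\nu=0$, set $d_1=\infty$. Thus $d_1$ is the price of making one direction unobservable, and $d_1>0$ exactly when $(F,C)$ is observable.

When $\nu=0$, we use the Kronecker canonical form [15, Ch. XII] of the pencil $sE-\mathcal A$, where
$$E=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad\mathcal A=\begin{bmatrix}F&G\\C&0\end{bmatrix}.$$
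Constant invertible row and column transformations reduce any pencil to a direct sum of Jordan, nilpotent, left singular, and right singular blocks. Replacing $(F,G)$ by $(A,B)$ does not change these blocks.

A Jordan block of size $k$ is a finite zero of order $k$. A nilpotent block of size $k+1$ is a zero of order $k$ at infinity. Let $r$ be the largest order of a zero on the imaginary axis or at infinity. For a minimal single-input single-output plant without imaginary-axis zeros, $r$ is the relative degree.

**Lemma 3.** If $\nu=0$, then $r\ge1$ and $\underline\lambda(\Delta_\mu)=\Theta(\mu^{1/(2r)})$ as $\mu\to\infty$.

*Proof.* Let $\mu\ge1$, and let $c$ denote positive constants independent of $\mu$. Define
$$g(\mu)=\inf\frac{\|w\|^2+\mu\|f\|^2}{|(Ew)(0)|^2}.$$
The infimum is over complex $w,f\in L^2$ such that $Ew$ is locally absolutely continuous, $(Ew)(0)\ne0$, and $\frac{d}{dt}(Ew)=\mathcal Aw+f$.

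*Step 1: $g(\mu)=\Theta(1+\underline\lambda(\Delta_\mu))$.* For the upper bound, take a minimizer $w=(x,v)$ of (3) and $f=(0,-Cx)$, and use $\|x\|\le c(|x(0)|+\|v\|)$.

For the lower bound, take any admissible $w=(x,v)$ and $f=(f_a,f_b)$. Let $\dot{\tilde x}=F\tilde x+f_a$ with $\tilde x(0)=0$. Then $x-\tilde x$ is a plant trajectory with input $v$, and its output has norm at most $c\|f\|$. Applying (3) to real and imaginary parts gives
$$x(0)^*\Delta_\mu x(0)\le\|v\|^2+c\mu\|f\|^2 .$$
Also, $|x(0)|^2\le2\|x\|\|\dot x\|\le c(\|w\|^2+\|f\|^2)$. Adding these bounds proves the claim.

*Step 2: reduction to blocks.* Passing to Kronecker form changes $g$ by at most a constant factor. For a direct sum, $g$ is the minimum of its values on the blocks with nonzero $E$.

Suppose $(x,v)\ne0$ is a null vector of $sE-\mathcal A$ with $\operatorname{Re}s<0$. Then $x\ne0$, since $G$ is injective. The real or imaginary part of $e^{st}(x,v)$ contradicts $\nu=0$. Hence there are no right singular blocks and no zeros in the open left half-plane.

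The matrix $E$ has a nonzero kernel, but is injective on Jordan and left singular blocks. A nilpotent block must therefore exist. Its size exceeds one because $\mathcal A\ker E\subseteq\operatorname{im}E$. Thus $r\ge1$.

*Step 3: a scaling inequality.* Consider a chain $\dot w_j=w_{j+1}+h_j$ for $j<k$, with $\dot w_k=h_k$. It is observable from $w_1$ on $[0,1]$, so $\sum_j|w_j(0)|^2\le c(\|w_1\|^2+\|h\|^2)$. Applying this to $\tau^{j-1}w_j(\tau t)$ gives, for every $\tau>0$,
$$\sum_{j=1}^k\tau^{2j-2}|w_j(0)|^2\le\frac c\tau\Big(\|w_1\|^2+\sum_{j=1}^k\tau^{2j}\|h_j\|^2\Big).\tag{8}$$
For each $k$, fix a smooth function $\chi$ of bounded support with $\chi(0)=\chi^{(k-1)}(0)=1$.

*Step 4: the individual blocks.* Components of $f$ not specified below are zero.

(a) *An imaginary-axis zero $s_0$ of order $k$.* Multiplication by $e^{-s_0t}$ preserves norms and gives the chain with $h=f$. Taking $\tau=\mu^{1/(2k)}\ge1$ in (8) yields $g\ge\tau/c$. The choice $w_1=\chi(t/\tau)$, $w_j=w_1^{(j-1)}$, $f_k=w_1^{(k)}$ has numerator $O(\tau)$ and denominator at least one. Thus $g=\Theta(\mu^{1/(2k)})$.

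(b) *A zero of order $k$ at infinity.* The equations are
$$\dot w_j=w_{j+1}+f_j\quad(1\le j\le k),\qquad 0=w_1+f_0,$$
and the denominator is $\sum_{j\le k}|w_j(0)|^2$. Use (8) with $h_k=w_{k+1}+f_k$ and $\tau=\mu^{-1/(2k)}\le1$. The denominator is at most $c\tau(\|w\|^2+\mu\|f\|^2)$, so $g\ge1/(c\tau)$. The choice $w_1=\tau^{k-1}\chi(t/\tau)$, $w_j=w_1^{(j-1)}$, $f_0=-w_1$ has numerator $O(1/\tau)$ and $w_k(0)=1$. Again $g=\Theta(\mu^{1/(2k)})$.

(c) *A left singular block.* The equations are those of (b) with $w_{k+1}=0$. Taking $\tau=1$ in (8) gives $g\ge\mu/c$.

(d) *A Jordan block $Z$ in the open right half-plane.* Since $w\in L^2$, we have $w(0)=-\int_0^\infty e^{-Zt}f\,dt$. Hence $g\ge\mu/c$.

The minimum over all blocks has order $\mu^{1/(2r)}$, and Step 1 completes the proof. ∎

We call a controller *deterministic linear* if each $u(t)$ is a fixed linear function of $x_0$. This includes static gains, time-varying gains, and linear dynamic feedback started from rest.

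**Theorem 3.** Consider Problem 2 with $\Lambda=V^{-1}$ and fixed $\lambda>0$. As $\sigma\to0$, the following hold.

1. If $\nu\ge1$, then
$$J(\lambda)\to\max\Big\{\sum_{i=1}^\nu s_i:\ 0\le s_i\le1,\ \sum_{i=1}^\nu d_is_i\le\lambda\Big\}>0 .\tag{9}$$
2. If $\nu=0$, then $J(\lambda)=\Theta(\sigma^{1/r})$.
3. If $\lambda<d_1$, then $\operatorname{tr}(V^{-1}\Sigma(\pi))=O(\sigma^2)$, uniformly over deterministic linear controllers with $\ell(\pi)\le\lambda$.

*Proof.* Given a feasible template, define $(\tilde X,\tilde U)=(XN_X^{-1/2},UN_X^{-1/2})$. Since $N_X\succeq I$, this template is feasible, and
$$\tilde X(0)\tilde X(0)^\top=\Sigma_X,\qquad W_{\tilde X}\preceq\sigma^2I .\tag{10}$$

For item 1, let $b_1,\dots,b_\nu$ be $V^{-1}$-orthonormal eigenvectors for $d_1,\dots,d_\nu$. Take as columns the least-energy zero-output trajectories starting from $\sqrt{s_i}\,b_i$. This template has $W_X=0$, so $J(\lambda)$ is at least the maximum in (9) for every $\sigma$.

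Conversely, take optimal templates along any sequence $\sigma\to0$, normalize them as in (10), and apply Lemma 2. The limit has zero output, so its initial value is $[b_1\ \cdots\ b_\nu]Z$ with $Z^\top Z\preceq I$. Put $s_i=(ZZ^\top)_{ii}\in[0,1]$. The limit's input energy is at least $\sum_id_is_i$, and the objective values converge to $\sum_is_i$. This proves (9).

For item 2, set $\mu=\lambda/\sigma^2$ and $\beta=\underline\lambda(V^{1/2}\Delta_\mu V^{1/2})$. Lemma 3 gives $\beta=\Theta(\sigma^{-1/r})$, so $\beta\ge\lambda$ for small $\sigma$. By (3) and (10), each column $b$ of $\tilde X(0)$ satisfies
$$\beta\,b^\top V^{-1}b\le\lambda+\mu\sigma^2=2\lambda .$$
Hence $J(\lambda)\le2n\lambda/\beta$.

For the reverse bound, choose $b$ with $b^\top V^{-1}b=\lambda/\beta$ and $b^\top\Delta_\mu b=\lambda$. The minimizer in (3) is a feasible one-column template with $W_X\le\sigma^2$. Hence $J(\lambda)\ge\lambda/(2\beta)$.

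For item 3, a deterministic linear controller is the split controller of a template with $X(0)=V^{1/2}$. Here $a=0$ in (6), so $\Sigma(\pi)=\Sigma_X$ and
$$\operatorname{tr}(V^{-1}\Sigma(\pi))=\operatorname{tr}N_X^{-1}\le n\sigma^2/\underline\lambda(W_X).$$
Suppose $\underline\lambda(W_X)$ is not bounded away from zero on these feasible templates. Lemma 2 then gives one with $W_Xq=0$ for a unit vector $q$. It follows that $V^{1/2}q\in\mathcal V$ and $d_1\le\|Uq\|^2\le\lambda$, a contradiction. ∎

For $0<\lambda<d_1$, the optimal error thus exceeds that of every deterministic linear controller by a factor of order at least $1/\sigma$. This range of budgets is nonempty whenever the nominal closed loop is observable. If $\nu=0$, it contains every positive budget.

### D. Dependence on the Information Structure

Assumption 2 lets the adversary know the controller. The next result shows that one fixed linear estimator enforces the same limit without this knowledge.

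**Proposition 1.** Let $\pi^\circ$ solve Problem 1, and let $L^\circ=L_{\pi^\circ}$. Then $\operatorname{tr}(\Lambda\mathcal E(L^\circ,\pi))\le J(\lambda)$ for every controller with $\ell(\pi)\le\lambda$.

*Proof.* Write $e(L,\pi)=\operatorname{tr}(\Lambda\mathcal E(L,\pi))$. Let $\pi_\alpha$ use $\pi$ with probability $\alpha>0$ and $\pi^\circ$ otherwise, and put $L_\alpha=L_{\pi_\alpha}$. Lemma 1 and Theorem 1 give
$$(1-\alpha)e(L_\alpha,\pi^\circ)+\alpha\,e(L_\alpha,\pi)\le J(\lambda).$$
Since $e(L_\alpha,\pi^\circ)\ge\operatorname{tr}(\Lambda\Sigma(\pi^\circ))=J(\lambda)$, we obtain $e(L_\alpha,\pi)\le J(\lambda)$.

Equation (5) for $\pi_\alpha$ has the form $(\sigma^2I+\mathcal K_\alpha)L_\alpha=p_\alpha$. The operator $\mathcal K_\alpha$ is bounded and positive semidefinite, and both $\mathcal K_\alpha$ and $p_\alpha$ are affine in $\alpha$. Hence $L_\alpha\to L^\circ$ in $L^2$ as $\alpha\to0$, which proves the claim. ∎

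We can also quantify what is lost by simply adding independent noise to the nominal input.

**Proposition 2.** In Problem 1, some controller with $\ell(\pi)\le\lambda$ and $v$ independent of $x_0$ achieves at least $J(\lambda)/2$. The constant $1/2$ cannot be increased in general.

*Proof.* Take an optimal template and define $\varphi$ and $a$ as in (4) and (6). Apply $v=U\theta'$, where $\theta'\sim\mathcal N(0,I)$ is independent of everything else. Reveal $a$ and $\varphi-\theta'$ to the adversary. The state is then a known function plus $X\psi/\sqrt2$, where $\psi=(\varphi+\theta')/\sqrt2$ is standard Gaussian and independent of the revealed variables. Therefore
$$\Sigma(\pi)\succeq\tfrac12X(T)\big(I+\tfrac12\sigma^{-2}W_X\big)^{-1}X(T)^\top\succeq\tfrac12\Sigma_X .$$

For sharpness, use the setting of Theorem 3 with $\nu=1$ and $\lambda=d_1>0$, so that $J(\lambda)\to1$. Section V-B gives such a plant. If $v$ is independent of $x_0$, the template constructed in Lemma 1 satisfies
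$$|V^{-1/2}X(0)q|^2+\|Uq\|^2/\lambda\le|q|^2\quad\text{for all }q .$$
To see this, split the variable $q^\top\psi$ of that proof into its projection on the entries of $x_0$ and an orthogonal remainder. The first term is the projection's second moment. The second is at most the remainder's second moment, by $\mathbb E[v(t)x_0^\top]=0$ and the Cauchy–Schwarz inequality.

The inequality survives the normalization (10) and the limit in the proof of (9). In that limit $Z$ is a row vector with $|Z|^2=s_1$. Taking $q=Z^\top$ gives $2s_1^2\le s_1$, so the limiting objective is at most $1/2$. ∎

**Remark 3.** Suppose there are $p$ adversaries who do not share data, each with its own $(C,\sigma,T,H)$. In Lemma 1, let $\psi$ span the entries of all $p$ vectors $\xi$. The same proof gives one split controller, with at most $np$ columns, that does at least as well as $\pi$ against every adversary. This also covers a finite list of possible sensing matrices.

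## IV. Algorithmic Solutions to Problems 1 and 2

For a price $\gamma>0$, define
$$\Phi(\gamma)=\sup_\pi\big\{\operatorname{tr}(\Lambda\Sigma(\pi))-\gamma\,\ell(\pi)\big\}=\sup_{\lambda'\ge0}\{J(\lambda')-\gamma\lambda'\}.$$
Since $J$ is concave and nondecreasing,
$$J(\lambda)=\inf_{\gamma>0}\{\gamma\lambda+\Phi(\gamma)\}\qquad(\lambda>0).\tag{11}$$
The right-hand side is a scalar convex minimization. It remains to compute $\Phi$.

### A. Solution to Problem 1 using a Convex Program

The objective $\operatorname{tr}(\Lambda\Sigma_X)$ is not concave in the template. A change of variables makes it so and leaves only finitely many unknowns. Define
$$D_\mu(a,b)=\min\Big\{\|v\|^2+\mu\int_0^H|Cx|^2dt:\ x(0)=a,\ x(T)=b\Big\}.$$
For $T>0$, this is the quadratic value function of a standard fixed-endpoint linear-quadratic problem, and it is finite by controllability. For $T=0$, we require $a=b$.

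**Theorem 4.** In Problem 1, $\Phi(\gamma)$ is the supremum, possibly infinite, of
$$2\operatorname{tr}(\Lambda^{1/2}Y_T)-\operatorname{tr}M-\sum_{i=1}^n\frac{\gamma}{\omega_i}D_{\omega_i/(\gamma\sigma^2)}(Y_0q_i,Y_Tq_i)\tag{12}$$
over $n\times n$ matrices $Y_0$, $Y_T$, and $M\succ0$ with $Y_0^\top V^{-1}Y_0\preceq M$. Here $M=\sum_i\omega_iq_iq_i^\top$ is a spectral decomposition, and $Y_T=Y_0$ if $T=0$.

The function (12) is jointly concave. Every feasible point yields a split controller whose penalized objective is at least (12).

*Proof.* By Theorem 1, $\Phi(\gamma)$ is the supremum of $\operatorname{tr}(\Lambda\Sigma_X)-\gamma\|U\|^2$ over $n$-column templates. Completion of squares gives
$$\operatorname{tr}(\Lambda\Sigma_X)=\max_{\Gamma\in\mathbb R^{n\times n}}\big\{2\operatorname{tr}(\Lambda^{1/2}X(T)\Gamma^\top)-\operatorname{tr}(\Gamma N_X\Gamma^\top)\big\}.\tag{13}$$
Restricting to invertible $\Gamma$ leaves the supremum unchanged.

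Set $M=\Gamma\Gamma^\top$, $Y=X\Gamma^\top$, and $\bar U=U\Gamma^\top$. The template conditions become $\dot Y=FY+G\bar U$ and $Y(0)^\top V^{-1}Y(0)\preceq M$. The penalized objective becomes
$$2\operatorname{tr}(\Lambda^{1/2}Y(T))-\operatorname{tr}M-\sigma^{-2}\int_0^H|CY|^2dt-\gamma\int_0^\infty\operatorname{tr}(\bar UM^{-1}\bar U^\top)\,dt .\tag{14}$$
Conversely, every such triple $(Y,\bar U,M)$ comes from the template $(YM^{-1/2},\bar UM^{-1/2})$ with $\Gamma=M^{1/2}$.

The constraints are convex. The function (14) is concave, because $\operatorname{tr}(\bar UM^{-1}\bar U^\top)$ is jointly convex. Now fix $M$, $Y(0)=Y_0$, and $Y(T)=Y_T$. The two integrals separate over the trajectories $(Yq_i,\bar Uq_i)$, and maximizing over each gives (12). Partial maximization preserves concavity, and the maximizing trajectories provide the required template. ∎

### B. Solution to Problem 2 using an SDP

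In Problem 2, the sum in (12) can be expressed through linear matrix inequalities. Let $\mathbf F=I_n\otimes F$ and $\mathbf C=I_n\otimes C$.

**Theorem 5.** In Problem 2, $\Phi(\gamma)$ is the value of the SDP
$$\begin{aligned}\sup_{Y,M,S,\rho}\quad&2\operatorname{tr}(\Lambda^{1/2}Y)-\operatorname{tr}M-\rho\\ \text{s.t.}\quad&\begin{bmatrix}\mathbf FS+S\mathbf F^\top-\gamma^{-1}M\otimes GG^\top&S\mathbf C^\top\\ \mathbf CS&-\sigma^2I\end{bmatrix}\preceq0,\\ &\begin{bmatrix}S&\operatorname{vec}Y\\(\operatorname{vec}Y)^\top&\rho\end{bmatrix}\succeq0,\qquad\begin{bmatrix}M&Y^\top\\Y&V\end{bmatrix}\succeq0,\end{aligned}\tag{15}$$
where $Y$ is $n\times n$, $\rho$ is a scalar, and $M$ and $S$ are symmetric of orders $n$ and $n^2$. The supremum is attained if $(F,C)$ is observable.

Given any feasible point, write $M=\sum_i\omega_iq_iq_i^\top$ and set
$$\mu_i=\frac{\omega_i}{\gamma\sigma^2},\qquad b_i=\frac{Yq_i}{\sqrt{\omega_i}},\tag{16}$$
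with $b_i=0$ when $\omega_i=0$. For the resulting controller (7), the quantity $\operatorname{tr}(\Lambda\Sigma(\pi))-\gamma\ell(\pi)$ is at least the objective of that point.

*Proof.* Fix $(Y,M)$ satisfying the last constraint, which says $Y^\top V^{-1}Y\preceq M$. Put $\mathbf G=M^{1/2}\otimes G$ and define
$$c(Y,M)=\min\big\{\gamma\|\mathbf u\|^2+\sigma^{-2}\|\mathbf C\mathbf x\|^2:\ \dot{\mathbf x}=\mathbf F\mathbf x+\mathbf G\mathbf u,\ \mathbf x(0)=\operatorname{vec}Y\big\}.$$
This problem separates in the eigenbasis of $M$, and $Yq_i=0$ whenever $\omega_i=0$. Hence (3) gives
$$c(Y,M)=\gamma\sum_ib_i^\top\Delta_{\mu_i}b_i .\tag{17}$$
For $M\succ0$, this is the sum in (12).

The function $c$ is continuous, including at singular $M$. Indeed, $\sigma^{-1}\mathbf C\mathbf x=o+\mathcal G\mathbf u$, where $o\in L^2$ and the bounded operator $\mathcal G$ depend norm-continuously on $Y$ and $M$. Moreover, $c=\langle o,(I+\gamma^{-1}\mathcal G\mathcal G^*)^{-1}o\rangle$.

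We next show that the infimum of $\rho$ under the first two constraints is $c(Y,M)$. By the Schur complement, the first constraint is
$$\mathbf FS+S\mathbf F^\top-\gamma^{-1}\mathbf G\mathbf G^\top+\sigma^{-2}S\mathbf C^\top\mathbf CS\preceq0 .\tag{18}$$
If $S\succ0$, apply $\mathbf u=-\gamma^{-1}\mathbf G^\top S^{-1}\mathbf x$. Then (18) gives
$$\frac d{dt}(\mathbf x^\top S^{-1}\mathbf x)\le-\gamma|\mathbf u|^2-\sigma^{-2}|\mathbf C\mathbf x|^2 .$$
Integration yields $c(Y,M)\le(\operatorname{vec}Y)^\top S^{-1}\operatorname{vec}Y\le\rho$.

If $S$ is singular, let $S_0\succ0$ solve $\mathbf FS_0+S_0\mathbf F^\top=-I$. The point $(0,0,\epsilon S_0,0)$ is feasible for small $\epsilon>0$. Taking convex combinations with it and using continuity of $c$ again gives $c(Y,M)\le\rho$.

For the converse, add $\epsilon\|\mathbf x\|^2$ to the cost defining $c$, and let $\mathbf P_\epsilon\succ0$ be the associated stabilizing Riccati solution. With $S=\mathbf P_\epsilon^{-1}$, the left side of (18) equals $-\epsilon S^2$. We may then take $\rho=(\operatorname{vec}Y)^\top\mathbf P_\epsilon\operatorname{vec}Y$. This tends to $c(Y,M)$ as $\epsilon\to0$, because the optimal trajectory for $\epsilon=0$ lies in $L^2$.

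The value of (15) is therefore the supremum of
$$2\operatorname{tr}(\Lambda^{1/2}Y)-\operatorname{tr}M-c(Y,M)\tag{19}$$
over $Y^\top V^{-1}Y\preceq M$. By Theorem 4, this value is at least $\Phi(\gamma)$.

Now form the template with columns $e^{(A+BK_{\mu_i})t}b_i$. The constraint on $(Y,M)$ gives $X(0)^\top V^{-1}X(0)\preceq I$. Use (13) with $\Gamma=[\sqrt{\omega_1}q_1\ \cdots\ \sqrt{\omega_n}q_n]$. Since $X(0)\Gamma^\top=Y$ and $\Gamma^\top\Gamma=\operatorname{diag}(\omega_i)$, equations (3) and (17) show that $\operatorname{tr}(\Lambda\Sigma_X)-\gamma\|U\|^2$ is at least (19). Theorem 1 now gives the claim about the controller. It also shows that the value of (15) is at most $\Phi(\gamma)$.

Finally, (19) attains its maximum, since it is continuous, $c\ge0$, and $|Y|=O(\sqrt{\operatorname{tr}M})$ on the constraint set. If $(F,C)$ is observable, then $\mathbf P_0\succ0$, and $S=\mathbf P_0^{-1}$ gives attainment in (15). ∎

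When $(F,C)$ is observable, let $\pi_\gamma$ be the controller obtained from a maximizer of (15). Its loss $\ell(\pi_\gamma)$ is computed from $n$ Lyapunov equations. Bisection on the price then enforces the hard budget.

**Algorithm 1: SDP bisection for Problem 2**

*Input:* budget $\lambda>0$ and tolerance $0<\delta<\operatorname{tr}(\Lambda V)$.

1. Set $\gamma_-=0$ and $\gamma_+=\operatorname{tr}(\Lambda V)/\lambda$. Compute $\pi_{\gamma_+}$.
2. While $(\gamma_+-\gamma_-)\lambda>\delta$, compute $\pi_\gamma$ at the midpoint $\gamma$. Set $\gamma_+=\gamma$ if $\ell(\pi_\gamma)\le\lambda$, and $\gamma_-=\gamma$ otherwise.
3. If $\gamma_-=0$, return $\pi_{\gamma_+}$. Otherwise, return the private random choice between $\pi_{\gamma_-}$ and $\pi_{\gamma_+}$ whose expected loss is $\lambda$.

**Corollary 1.** Suppose $(F,C)$ is observable. Algorithm 1 solves $1+\lceil\log_2(\operatorname{tr}(\Lambda V)/\delta)\rceil$ SDPs and returns a controller with $\ell(\pi)\le\lambda$ and $\operatorname{tr}(\Lambda\Sigma(\pi))\ge J(\lambda)-\delta$.

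*Proof.* Since $\Phi\ge0$ and $\Sigma\preceq V$, we have $\gamma\ell(\pi_\gamma)\le\operatorname{tr}(\Lambda V)$. The initial controller therefore meets the budget, and the number of SDPs follows from halving the interval.

Let $e_\pm$ and $\ell_\pm$ be the errors and losses of the final controllers $\pi_{\gamma_\pm}$. By (11),
$$J(\lambda)\le e_\pm+\gamma_\pm(\lambda-\ell_\pm).$$
If $\gamma_-=0$, the inequality for $\gamma_+$ gives the result. Otherwise, let $\alpha$ be the probability of using $\pi_{\gamma_+}$. Averaging the two inequalities gives
$$J(\lambda)\le\alpha e_++(1-\alpha)e_-+(\gamma_+-\gamma_-)\,\alpha(\lambda-\ell_+).$$
The last term is at most $\delta$, and the error of the mixture is at least $\alpha e_++(1-\alpha)e_-$. ∎

## V. Numerical Examples

Both examples concern Problem 2, and all values are evaluated from closed-form expressions.

### A. Single Integrator

Let $A=0$, $B=C=Q=R=V=\Lambda=1$, and $\lambda=1/4$. Here $P_\mu=\sqrt{1+\mu}$. The budget is binding, because $J(\lambda)<1$ while large static gains give errors approaching one.

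By Theorem 2, an optimal template has the form $X=be^{-\kappa t}$ with $b^2\le1$ and $\kappa\ge1$. Its loss is $b^2(\kappa-1)^2/(2\kappa)$, and $W_X=b^2/(2\kappa)$. Therefore
$$\frac1J=\min_{\kappa\ge1}\left[\max\Big\{1,\frac{2(\kappa-1)^2}\kappa\Big\}+\frac1{2\kappa\sigma^2}\right],$$
which gives
$$J=\begin{cases}4\sigma^2/(1+4\sigma^2),&\sigma^2\ge1/12,\\[2pt] \sigma^2+\sigma\sqrt{\sigma^2+1/4},&\sigma^2<1/12 .\end{cases}$$

Equation (3) with $\mu=3$ shows that $u=-2x$ is the best deterministic linear controller. Its error is $4\sigma^2/(1+4\sigma^2)$. A static gain is thus optimal among all controllers exactly when $\sigma^2\ge1/12$.

| $\sigma$ | Best deterministic linear controller | Optimal controller |
|---|---|---|
| $10^{-1}$ | $3.85\times10^{-2}$ | $6.10\times10^{-2}$ |
| $10^{-2}$ | $4.00\times10^{-4}$ | $5.10\times10^{-3}$ |
| $10^{-3}$ | $4.00\times10^{-6}$ | $5.01\times10^{-4}$ |

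### B. Double Integrator

The first example of [1] has
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad Q=0.2I,\quad R=1,\quad V=I,$$
with $K^\star\approx-[0.4472\ \ 0.6905]$. We take $\Lambda=I$. A zero output requires $x_1=0$ and $u=-x_2$, so $x_2$ decays as $e^{-t}$. Hence $\nu=1$ and $d_1\approx(1-0.6905)^2/2\approx0.0479$.

Consider the budget $\lambda=0.01$ used in [1]. Since $\lambda<d_1$, every deterministic linear controller within this budget gives error $O(\sigma^2)$. The gain reported in [1] has $\operatorname{tr}(W^{-1})\approx84$, so its error is below $85\sigma^2$.

The split controller with the single column $X(t)=\sqrt{\lambda/d_1}\,e^{-t}[0\ \ 1]^\top$ meets the same budget. It forces an error of at least $\lambda/d_1\approx0.209$ for every $\sigma>0$, and Theorem 3 shows that this is asymptotically optimal. At $\sigma=10^{-3}$, its error is more than $2000$ times that of the static design.
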